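# Inverse-Square-Root Bounds On The Maximum Missed-Thrust-Duration For Linearized Two-Body Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Beeson bounded the time after a loss of thrust during which the Taylor remainder of the error dynamics stays below a fraction $\varepsilon$ of the linear part. Their bound stays finite as the thrust acceleration $f$ tends to zero. We first strengthen it for general smooth dynamics with a state-independent input matrix. For unperturbed two-body motion in inertial coordinates, with elliptic osculating orbits and weak thrust, we then give a closed-form certified duration of order at least $\sqrt{\varepsilon/f}$. For arbitrary steering, the inequality holds up to a floor of order $f^2$, which cannot be avoided. Explicit conditions on the reference remove the floor. For orbit-raising steering with a nonvanishing linear response rate, in the limit $f\to0$ followed by $\varepsilon\to0$, the certificate is within a factor $\sqrt2$ of the true failure time in canonical units. For such steering and small $\varepsilon$, the failure time in the Hill frame of a circular orbit has order $f^{-1/3}$. In either frame, no certificate that uses only the linearization and a bound on the Hessian norm can exceed order $f^{-1/4}$. Finally, we bound the relative trajectory error of the two-body linear model over times of order $f^{-1/2}$, allowing arbitrary outages and bounded recovery thrust.

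## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi^\dagger,u^\dagger$; $\xi^\omega,u^\omega$ | reference and realization states and controls |
| $x,\ z$ | true deviation and its linear prediction |
| $w,\ r$ | linear part and Taylor remainder of the error dynamics |
| $f_{\min},\ f$ | lower and upper bounds on the forcing |
| $\sigma,\ \alpha,\ H$ | lower and upper Jacobian bounds, Hessian bound |
| $a,\ e,\ n,\ \Omega$ | semimajor axis, eccentricity, mean motion, angular rate at periapsis |
| $\lambda$ | weight of position relative to velocity in the norm |
| $\Lambda_t$ | envelope for the relative separation |
| $T_0,\ \delta\tau,\ T_*$ | earlier certificate, new certificate, true failure time |

## I. Introduction

Low-thrust spacecraft thrust for much of their flight, so a safe-mode episode often interrupts a planned burn [1]. Such a *missed thrust event* (MTE) can be anticipated by optimizing recovery trajectories together with the reference [2, 3], or by stochastic optimal control [4].

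Sinha and Beeson [5] pose the design as a bi-level problem whose *lower level* (LL) is a linear-quadratic regulator about the reference. Their main theorem certifies an outage duration $T_0$ over which the linearization is adequate. This duration is always below $(\ln2)/\alpha$, where $\alpha$ bounds the Jacobian, however weak the thrust or the nonlinearity. They observe that it is conservative, and they propose trajectory-dependent bounds and long transfers as future work.

Related work concerns the size of linearization errors. Junkins et al. [6] studied their dependence on coordinates, and Kulik et al. [7] estimate them through norms of state transition tensors. Fang et al. [8] propagate rigorous interval Hessian bounds through a linear time-varying model. Condie et al. [9] give a sharp absolute bound on the remainder of two-body gravity about a thrusting reference. It is also classical, from the Clohessy–Wiltshire equations [10], that along-track thrust causes a drift quadratic in time, which suggests the time scale $f^{-1/2}$. We know of no earlier certificate that reaches this scale. We show that combining the state transition matrix with a norm bound on the Hessian cannot reach it.

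This paper makes four contributions.

1. For general smooth dynamics with a state-independent input matrix, Theorem 1 gives a test that contains the theorem of [5] and removes its ceiling.
2. For two-body motion in inertial coordinates, with elliptic osculating orbits and weak thrust, Theorem 2 certifies a duration of order at least $\sqrt{\varepsilon/f}$. This is the main result. It covers arbitrary steering up to a floor of order $f^2$, and gives the exact inequality of [5] under explicit conditions.
3. For orbit raising with a nonvanishing linear response rate, small $\varepsilon$ and $f\to0$, Theorem 3 determines the true failure time. It gives the leading constant in inertial coordinates and the order in the Hill frame of a circular orbit. It also proves the $f^{-1/4}$ barrier.
4. Theorem 4 bounds the error of the predicted two-body trajectory itself, through any sequence of outages and recovery burns with thrust at most $f$.

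In § II we state the problem and the earlier bound. In § III we describe the two representations used in the proofs. The theorems and their supporting lemmas are in § IV. We evaluate the certificate in § V and conclude in § VI.

## II. Problem Formulation

Consider the system
$$\dot\xi=F(t,\xi)+Bu$$
with a constant matrix $B$ and piecewise continuous, right-continuous controls. Time is measured from the onset of the MTE, so $\xi^\omega_0=\xi^\dagger_0$. Except in Theorem 4 and § III.B, we take $u^\omega=0$.

Put $x=\xi^\omega-\xi^\dagger$, $\tilde u=u^\omega-u^\dagger$ and $A_t=\nabla_\xi F(t,\xi^\dagger_t)$. The remainder $r$ is defined by
$$\dot x=w+r,\qquad w\equiv A_tx+B\tilde u .$$
The LL model replaces $x$ by the solution of
$$\dot z=A_tz+B\tilde u,\qquad z_0=0, \tag{1}$$
whose state transition matrix we denote by $\Phi$. Following [5], for a tolerance $\varepsilon\in(0,1)$ the model is *adequate* at time $t$ if
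$$\|r_t\|\le\varepsilon\|w_t\|. \tag{2}$$
The true failure time $T_*$ is the infimum of the times at which (2) fails.

With the constants of (A1)–(A3) below, Theorem 1 of [5] says that (2) holds up to
$$T_0=\int_0^{\delta_0}\frac{d\rho}{f+\alpha\rho+H\rho^2/2},\qquad\text{where }\ \tfrac H2\delta_0^2=\varepsilon(f_{\min}-\alpha\delta_0),\quad \delta_0\ge0 . \tag{3}$$
We read its hypotheses as its proof uses them: $H$ is valid on a tube of radius at least $\delta_0$, and $f_{\min}\le\|Bu^\dagger\|$. The proof bounds $\|x\|$ by the solution of
$$\dot{\bar\rho}=f+\alpha\bar\rho+H\bar\rho^2/2,\qquad \bar\rho_0=0 .$$
Since $\delta_0<f/\alpha$, Eq. (3) gives $T_0<(\ln2)/\alpha$.

For two-body motion in inertial coordinates, $\xi=(q,v)$ and
$$\dot q=v,\qquad \dot v=g(q)+u,\qquad g(q)=-\mu q/|q|^3. \tag{4}$$
Criterion (2) mixes positions and velocities, so it depends on the units. We make this explicit by using the norm
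$$\|(q,v)\|^2=\lambda^2|q|^2+|v|^2,\qquad\lambda>0 .$$
Kilometers and seconds correspond to $\lambda=1\ \mathrm{s}^{-1}$, and canonical units to $\lambda=n$.

## III. Methodology

### A. Comparison Through Coast Arcs

Let $\varphi_{t,\tau}$ be the uncontrolled flow, and suppose that the coast arcs leaving the reference exist up to time $t$. The curve $\tau\mapsto\varphi_{t,\tau}(\xi^\dagger_\tau)$ runs from $\xi^\omega_t$ to $\xi^\dagger_t$, and
$$\frac{d}{d\tau}\varphi_{t,\tau}(\xi^\dagger_\tau)=D\varphi_{t,\tau}(\xi^\dagger_\tau)\,Bu^\dagger_\tau . \tag{5}$$
This is Alekseev's variation-of-constants formula [11]. It bounds $x_t$ without feeding a remainder estimate back into the error dynamics.

### B. Element Coordinates

For the asymptotic results we choose units in which $\mu=1$ and the initial orbit has $a=1$. Let $y=(I,\theta)=\Psi(\xi)$ be equinoctial elements [12] referred to the initial orbital plane. Here $I\in\mathbb R^5$, the mean longitude $\theta$ is lifted to $\mathbb R$, and $I_1$ is the mean motion, as in [13]. These coordinates are smooth near any nondegenerate ellipse, including a circle.

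In these coordinates Eq. (4) becomes
$$\dot y=Ny+b(y)u,\qquad Ny=(0,\dots,0,I_1),\qquad (b(y)u)_1=-3\,v\cdot u/\sqrt a . \tag{6}$$
The last identity follows from $n=(-2E)^{3/2}$ and $\dot E=v\cdot u$, where $E$ is the orbital energy.

The solution $z$ of (1) is the derivative of the trajectory with respect to the control in the direction $\tilde u$. By the chain rule, $\zeta=D\Psi(\xi^\dagger)z$ therefore satisfies
$$\dot\zeta=N\zeta+Db(y^\dagger)[\zeta]\,u^\dagger+b(y^\dagger)\tilde u . \tag{7}$$
Fix $K\ge1$ bounding $b$, $Db$, $D\Psi$, $D\Psi^{-1}$ and $D^2\Psi^{-1}$ on the convex set $|I-I_0|\le1/K$, where $I_0$ is the initial value of $I$. Such a $K$ exists by periodicity in $\theta$. It depends only on the initial eccentricity and on $\lambda$.

## IV. Theoretical Results: Maximum Allowable Missed Thrust Duration

### A. Mathematical Preliminaries

#### 1. Additional Notation

In the two-body case, $q,v,u$ denote reference quantities. We write $x=(d,\tilde v)$ and $s=|d|/|q|$. The gravity gradient $G=Dg(q)$ is symmetric and satisfies
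$$Gq=-2g(q),\qquad \frac{\mu s}{|q|^2}\le|Gd|\le\frac{2\mu s}{|q|^2},\qquad \|w\|^2=\lambda^2|\tilde v|^2+|Gd-u|^2. \tag{8}$$
The only nonzero block of $r$ is $g(q+d)-g(q)-Gd$.

From the osculating elements of the reference, define $\Omega=n(1+e)^{1/2}(1-e)^{-3/2}$ and
$$k_1=\frac{(12+28e)\,a^2\Omega\,|u|}{\mu},\qquad k_2=\frac{3a\Omega\,|v\cdot u|}{\mu},\qquad \Lambda_t=\int_0^t\big[k_1(\tau)+(t-\tau)k_2(\tau)\big]\,d\tau .$$
The function $\Lambda$ is nondecreasing. On a horizon $[0,t_f]$, also define
$$s_\varepsilon=\frac{4\varepsilon}{3+4\varepsilon+\sqrt{9+8\varepsilon}},\qquad \eta=\frac{f\max|q|^2}{\mu},\qquad W_t=\int_0^t v\cdot u\,d\tau+\tfrac12\,q_t\cdot u_t .$$
Thus $\eta$ is the thrust-to-gravity ratio, $s_\varepsilon=\frac23\varepsilon+O(\varepsilon^2)$, and $s_\varepsilon<0.36$.

The letters $c,C$ denote positive constants independent of $f$. The symbol $\asymp$ means equality up to such constants.

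#### 2. Assumptions

The general result uses the following conditions on $[0,t_f]$.

**(A1) Regularity.** The field $F$ is $C^2$ in $\xi$ and piecewise continuous in $t$, as are its $\xi$-derivatives. For some $H>0$, $\|\nabla^2_\xi F\|\le H$ within distance $R_0$ of the reference.

**(A2) Jacobian bounds.** For all $x$, $\sigma\|x\|\le\|A_tx\|\le\alpha\|x\|$, where $\alpha>0$ and $\sigma\ge0$. The choice $\sigma=0$ is always allowed.

**(A3) Forcing bounds.** $0\le f_{\min}\le\|Bu^\dagger_t\|\le f$, with $f>0$.

The main result uses only the following condition.

**(A4) Elliptic reference.** The dynamics are (4), $|u|\le f$, and every osculating orbit of the reference on $[0,t_f]$ is a nondegenerate ellipse.

For the converse results we fix the initial state and $\lambda$, and use the units of § III.B. We consider a family of references satisfying (A4) with $f\to0$ and $t_f=f^{-2/3}$.

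**(A5) Orbit raising.** For a fixed $\gamma>0$, $v\cdot u\ge\gamma f$.

**(A6) Nonvanishing linear response rate.** In the frame considered, $\liminf_{f\to0}\inf_{t\le t_1}\|\dot z_t\|/f>0$ for each fixed $t_1$.

By Lemma 6, (A6) follows from (A5) whenever $q\cdot u\ge0$. For example, full circumferential thrust satisfies both conditions at every eccentricity.

### B. Main Theorems

**Theorem 1 (Certificate For General Dynamics).** *Assume (A1)–(A3). Let $\rho$ be continuous with $\|x_\tau\|\le\rho_\tau\le R_0$ on $[0,t]$, for instance $\rho=\bar\rho$. Define*
$$m_t=\max\Big\{f_{\min}-\alpha\rho_t,\ \ \|\dot z_t\|-\frac H2\int_0^t\|A_t\Phi(t,\tau)\|\,\rho_\tau^2\,d\tau\Big\}.$$
*If $\varepsilon\sigma^2\ge2Hf$, put $\delta_\pm=\big(\varepsilon\sigma\pm\sqrt{\varepsilon^2\sigma^2-2\varepsilon Hf}\big)/H$. Otherwise put $\delta_\pm=\infty$. If $\rho_t\le\delta_+$, then*
$$\|r_t\|\le\max\Big\{\varepsilon\|w_t\|,\ \tfrac H2\min(\rho_t,\delta_-)^2\Big\}. \tag{9}$$
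*If in addition $\frac H2\min(\rho_t,\delta_-)^2\le\varepsilon m_t$, then (2) holds at $t$.*

*Proof.* Taylor's theorem gives $\|r\|\le H\|x\|^2/2$. If (2) fails at $t$, then
$$\tfrac H2\|x\|^2>\varepsilon\|w\|\ge\varepsilon(\sigma\|x\|-f).$$
When $\delta_\pm$ are finite, this excludes $\|x\|\in[\delta_-,\delta_+]$. Hence $\|x\|\le\min(\rho_t,\delta_-)$ in every case, which proves (9).

Next, $\|w_t\|\ge f_{\min}-\alpha\rho_t$, and
$$w_t-\dot z_t=A_t\int_0^t\Phi(t,\tau)r_\tau\,d\tau .$$
Therefore $\|w_t\|\ge m_t$, and the last claim follows from (9). ∎

With $\rho=\bar\rho$ and $\sigma=0$, the first entry of $m_t$ reproduces (3). The ceiling $(\ln2)/\alpha$ disappears in two ways.

- Fix $A_t$ and $u^\dagger$, with $\|\dot z\|$ bounded away from zero on $[0,t_f]$. If the tube is wide enough and $H$ is small enough, the second entry certifies (2) on all of $[0,t_f]$.
- Fix $\sigma>0$ and the other constants, and let $f\to0$. Then $\delta_+\to2\varepsilon\sigma/H$ and $\delta_-\le2f/\sigma$. So (2) holds up to a floor $2Hf^2/\sigma^2$ until $\bar\rho$ reaches $\min(\delta_+,R_0)$. On a long enough horizon this takes time $\alpha^{-1}\ln(1/f)+O(1)$.

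In two-body motion the logarithm improves to a power.

**Theorem 2 (Maximum Missed Thrust Duration In Two-Body Motion).** *Assume (A4) and $\eta\le s_\varepsilon/4$, and use inertial coordinates with any $\lambda>0$. Put*
$$L=\ln(1+s_\varepsilon-2\eta),\qquad m=4\eta f/s_\varepsilon,\qquad \delta\tau=\max\{t\le t_f:\Lambda_t\le L\}.$$
*Then the following hold for every $t\le\delta\tau$.*

*(i) For arbitrary steering,*
$$\|r_t\|\le\varepsilon|Gd_t|\qquad\text{and}\qquad\|r_t\|\le\varepsilon\max\{\|w_t\|,\,m\}.$$

*(ii) Inequality (2) holds at $t$ if either of the following conditions on the reference holds at $t$:*
$$|u|\ge m+\frac{2\mu}{|q|^2}\big(\exp\Lambda_t-1\big),\qquad\text{or}\qquad |W_t|\ge m\Big(|q|+\frac{|v|}{\lambda}+\frac{m}{2\lambda^2}\Big). \tag{10}$$

*Moreover, if $k_1\le K_1$ and $k_2\le K_2$ on $[0,t_f]$, with $K_1>0$, then*
$$\delta\tau\ge\min\Big\{t_f,\ \frac{2L}{K_1+\sqrt{K_1^2+2K_2L}}\Big\}. \tag{11}$$

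*Proof.* Lemma 2 gives $s\le\exp\Lambda_t-1\le s_\varepsilon-2\eta$. Lemma 1 then gives $\|r\|\le\varepsilon|Gd|$.

Suppose that (2) fails at $t$. Lemma 3 gives $\|r\|<\varepsilon m$, which proves (i). It also shows that the second condition in (10) is false and that $\|w\|<m$. By (8),
$$|u|\le\|w\|+|Gd|<m+2\mu(\exp\Lambda_t-1)/|q|^2,$$
so the first condition is false as well. This proves (ii).

Finally, $\Lambda_t\le K_1t+K_2t^2/2$ gives (11). ∎

When the elements stay in a fixed compact set of ellipses, $K_1$ and $K_2$ can be taken proportional to $f$. The second entry of (11) then has order $\sqrt{\varepsilon/f}$, and the floor $\varepsilon m$ has order $f^2$.

**Remark (The Floor Is Necessary).** Let $\mu=1$, and let the realization follow the unit circle with normal $\hat k$. Choose the reference so that $d=\delta(1-\cos t)\hat k$ for $t\le\pi$, with $\delta$ small. This requires the thrust
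$$u=g(q^\omega)-g(q^\omega-d)-\ddot d=-\delta\hat k+O(\delta^2).$$
At $t=\pi$ we have $\tilde v=0$. Switch the thrust there to $u=Gd$, which has size $2\delta+O(\delta^2)$. Then $w=0$, while $\|r\|\asymp\delta^2$ by Lemma 1. Without a condition on the steering, (2) can therefore fail after half an orbit at arbitrarily weak thrust.

**Theorem 3 (True Failure Time And A Barrier).** *Assume (A4)–(A6). Let $\Omega_0$ be the periapsis rate of the initial orbit, and put $\Gamma=\sqrt{1+\lambda^2/\Omega_0^2}$. In (i) and (ii), $\varepsilon$ is fixed and sufficiently small, $f$ is sufficiently small depending on $\varepsilon$, and the constants do not depend on $\varepsilon$.*

*(i) In inertial coordinates, (2) holds on all of $[0,\delta\tau]$, and $\delta\tau\asymp\sqrt{\varepsilon/f}$. Furthermore,*
$$\limsup_{f\to0}\Big|\Lambda_{T_*}-\tfrac23\Gamma\varepsilon\Big|\le C\varepsilon^2,\qquad \limsup_{f\to0}\frac{T_*}{\delta\tau}\le\Gamma(1+C\varepsilon).$$

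*(ii) If the initial orbit is circular and (2) is evaluated in its Hill frame, then $T_*\asymp(\varepsilon/f)^{1/3}$.*

*(iii) In either frame, for every $H>0$ there are $\varepsilon_H,C_H>0$ with the following property. For each small $f$ there is a field $\hat F(t,\xi)$ with the same reference, the same $A_t$ and $B$, and $\|\nabla_\xi^2\hat F\|\le H$. For this field and every $\varepsilon\le\varepsilon_H$, inequality (2) fails by time $C_Hf^{-1/4}$, with a remainder bounded below independently of $f$.*

*Proof.* On any fixed interval $[0,t_1]$ we have $x=O(f)$, $r=O(f^2)$ and $w-\dot z=O(f^2)$. By (A6), inequality (2) holds there for small $f$, in either frame.

*Step 1: Validity up to $\delta\tau$.* By Lemma 4 the elements $I$ stay within $o(1)$ of $I_0$. Hence $|q|\le3$ and $m=O(f^2)$. For $t\ge3/\gamma$ we have
$$W_t\ge\gamma ft-\tfrac32f\ge\tfrac32f,$$
so the second condition in (10) holds. Thus (2) holds on $[0,\delta\tau]$. Since $cft^2\le\Lambda_t\le Cf(t+t^2)$, we get $\delta\tau\asymp\sqrt{\varepsilon/f}$.

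*Step 2: Locating the failure.* Put $\ell_\pm=\frac23\Gamma\varepsilon\pm C\varepsilon^2$ with $C$ large, and consider the times at which $L\le\Lambda_t\le2\ell_+$. There $t=O(f^{-1/2})$. By Lemma 4, the two states are within $o(1)$ of two points of the initial orbit separated by the phase $\Lambda_t/\Omega_0$. This phase is bounded away from zero, and $u\to0$. With $\mathcal Q$ as in Lemma 5, it follows uniformly that
$$\|r\|/\|w\|=\mathcal Q(\theta^\dagger_t,\Lambda_t/\Omega_0)+o(1).$$

By Lemma 5, this ratio is below $\varepsilon$ while $\Lambda_t\le\ell_-$. Once $\Lambda$ reaches $\ell_+$, the phase $\theta^\dagger$ passes the initial periapsis within time $4\pi$, and $\Lambda$ changes by $O(\sqrt f)$ meanwhile. At that passage Lemma 5 makes the ratio exceed $\varepsilon$. This proves the first limit in (i).

The function $\Theta$ of Lemma 4 is convex and vanishes at $0$. Therefore
$$\frac{T_*}{\delta\tau}\le\frac{\Theta_{T_*}}{\Theta_{\delta\tau}}\le\frac{\ell_+}{\ln(1+s_\varepsilon)}+o(1),$$
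which is the second limit.

*Step 3: The Hill frame.* Let $\hat k$ be the orbit normal and $q_\perp$ the in-plane part of $q$. In rotating components the uncontrolled field is
$$Z=\big(v-\hat k\times q,\ \ g(q)+q_\perp-2\hat k\times(v-\hat k\times q)\big).$$
It vanishes on the initial orbit. Hence $\dot x=-Z(\xi^\dagger)-Bu$, and $\|Z(\xi^\dagger)\|\le Cft$ by Lemma 4.

For a lower bound, note that $g(q)+q_\perp$ has in-plane part $(1-|q|^{-3})q_\perp$ and normal part $-|q|^{-3}\,q\cdot\hat k$. Near the initial orbit, $C\|Z\|$ therefore bounds each of $\big||q|-1\big|$, $|q\cdot\hat k|$ and $|v-\hat k\times q|$. It thus bounds the distance to that orbit, and hence the energy change. The energy change is at least $\gamma ft$. For a sufficiently large fixed $t_1$, we conclude that $\|\dot x\|\asymp ft$ when $t\ge t_1$.

For $t_1\le t\le f^{-2/5}$, after enlarging $t_1$ if needed, Lemma 4 gives $|d|\asymp ft^2=o(1)$. The change of frame is affine in the state and only rotates $r$. Lemma 1 therefore gives $\|r\|\asymp f^2t^4$, so
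$$\|r\|/\|\dot x\|\asymp ft^3 .$$
Since $w=\dot x-r$, inequality (2) holds if $(1+\varepsilon)\|r\|\le\varepsilon\|\dot x\|$, and fails if $(1-\varepsilon)\|r\|>\varepsilon\|\dot x\|$. This proves (ii).

Part (iii) is Lemma 7. ∎

In canonical units $\lambda=n\le\Omega_0$, so $\Gamma\le\sqrt2$. The duration $\delta\tau$ does not depend on $\lambda$, and $\Gamma\to1$ as $\lambda\to0$. Theorem 2 would therefore be false if $\delta\tau$ were multiplied by any constant greater than one.

Part (iii) applies to every certificate that is valid for all fields with the given reference, linearization and Hessian norm bound. This includes certificates that use the exact matrix $\Phi$. It does not apply to methods that use the signs of the Hessian entries.

Criterion (2) concerns the vector field. The next result concerns the trajectory that the LL problem actually uses.

**Theorem 4 (Accuracy Of The Predicted Trajectory).** *Consider (4), starting on a nondegenerate ellipse, with the units and the constant $K$ of § III.B. Let $u^\dagger$ and $u^\omega$ be any controls bounded by $f$. If $\chi\equiv f(1+t)^2\le K^{-2}$, then*
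$$\sup_{[0,t]}\|x-z\|\le4K^3\chi\,\sup_{[0,t]}\|z\| .$$
*The order in $\chi$ is exact. Under (A5), with $u^\omega=0$ and $\chi$ small and fixed, the ratio of the two suprema is at least $c\chi$ for all small $f$.*

*Proof.* All suprema are over $[0,t]$. Both trajectories satisfy $|I-I_0|\le Kft<1/K$. Also $\|\exp(N\tau)\|\le1+\tau$, whose integral over $[0,t]$ is at most $(1+t)^2/2$. Applying variation of constants to (6) and (7), and using $K\chi\le1$, we find for $\tilde y=y^\omega-y^\dagger$ that
$$|\tilde y|\le K\chi,\qquad|\zeta|\le2K\chi .$$

The difference $\Delta=\tilde y-\zeta$ satisfies
$$\dot\Delta=N\Delta+\big(b(y^\omega)-b(y^\dagger)\big)u^\omega-Db(y^\dagger)[\zeta]u^\dagger .$$
Hence $\sup|\Delta|\le\frac12K\chi\,(\sup|\Delta|+2\sup|\zeta|)$. It follows that
$$\sup|\Delta|\le2K\chi\sup|\zeta|,\qquad \sup|\tilde y|\le3\sup|\zeta| .$$
Expanding $\Psi^{-1}$ about $y^\dagger$ now gives
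$$\|x-z\|\le K|\Delta|+\tfrac12K|\tilde y|^2\le\tfrac72K^2\chi\sup|\zeta|\le4K^3\chi\sup\|z\| .$$

For the lower bound, (7) shows that the $I$-components of $\zeta$ are $O(ft)=o(1)$. The position block of $z_t$ is thus within $o(1)$ of a multiple of $v_t$. By Lemma 4, $d_t$ is within $o(1)$ of a chord of the initial ellipse spanning a phase $\asymp\chi$. The ellipse has positive curvature, so the component of $d_t$ normal to $v_t$ is at least $c\chi^2-o(1)$. Since $\sup\|z\|\le2K^2\chi$, the claim follows. ∎

The passage to a Hill frame is affine, with bounded linear part and bounded inverse. Theorem 4 therefore holds there too, with different constants.

### C. Supporting Lemmas

#### 1. Bounding The Gravity Remainder

The absolute bound in [9, Lemma 3], combined with (8), gives the inequality below with $2\kappa$ in place of $\kappa$. The sharp constant in Theorem 2 requires removing that factor.

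**Lemma 1 (Relative Remainder Of Inverse-Square Gravity).** *For $s<1$,*
$$\|r\|\le\kappa(s)\,|Gd|,\qquad \kappa(s)\equiv\frac{s(3-2s)}{2(1-s)^2},$$
*with equality when $d$ points radially inward. For $s\le s_\varepsilon$ we have $\kappa(s)\le\varepsilon s/s_\varepsilon$. If $\phi$ is the angle between $d$ and $q$, then as $s\to0$,*
$$\|r\|=\frac{3\mu}{2|q|^2}\,s^2\sqrt{4\cos^4\phi+\sin^4\phi}\ \big(1+O(s)\big). \tag{12}$$

*Proof.* Scale so that $\mu=|q|=1$. Put $\beta=\cos\phi$ and $h_k(d)=s^kP_k(\beta)$, where $P_k$ is the Legendre polynomial. Differentiating the expansion $1/|q+d|=\sum_k(-1)^kh_k(d)$ gives
$$Gd=\nabla h_2,\qquad r=\sum_{k\ge3}(-1)^k\nabla h_k .$$
Here
$$|\nabla h_k|^2=k^2s^{2k-2}S_k,\qquad S_k\equiv P_k^2+(1-\beta^2)(P_k')^2/k^2 .$$

Use the standard recurrences
$$(k+1)P_{k+1}=(k+1)\beta P_k-(1-\beta^2)P_k',\qquad P_{k+1}'=(k+1)P_k+\beta P_k' .$$
The cross terms in $S_{k+1}$ cancel, leaving
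$$S_{k+1}=P_k^2+(1-\beta^2)(P_k')^2/(k+1)^2\le S_k .$$
Hence $|\nabla h_k|\le\frac k2s^{k-2}|Gd|$ for $k\ge2$, and $\sum_{k\ge3}\frac k2s^{k-2}=\kappa(s)$. For $\beta=-1$ all terms point the same way and every $S_k$ equals $1$, so equality holds.

The function $\kappa$ is convex, with $\kappa(0)=0$ and $\kappa(s_\varepsilon)=\varepsilon$. This gives the second claim. Finally, $4S_3=4\beta^4+(1-\beta^2)^2\ge4/5$, which gives (12). ∎

#### 2. Bounding The Separation

**Lemma 2 (Envelope For The Relative Separation).** *Under (A4), $s_t\le\exp\Lambda_t-1$.*

*Proof.* Let $p(\tau)$ be the position block of $\varphi_{t,\tau}(\xi^\dagger_\tau)$. By (5) and the Kepler sensitivity bound (16) in the Appendix,
$$|p'(\tau)|\le k(\tau)|p(\tau)|,\qquad k(\tau)\equiv k_1(\tau)+(t-\tau)k_2(\tau).$$
Put $M(\tau)=|p(t)|+|p(\tau)-p(t)|$, so that $|p(\tau)|\le M(\tau)$. Then
$$M(\tau)\le|p(t)|+\int_\tau^tk(\tau')M(\tau')\,d\tau' .$$
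Grönwall's inequality gives $|q_t|+|d_t|=M(0)\le|q_t|\exp\Lambda_t$. ∎

**Lemma 3 (Consequences Of A Violation).** *Suppose that $\eta\le s_\varepsilon/4$, that $s_t\le s_\varepsilon-2\eta$, and that (2) fails at $t$. Then*
$$\|w\|<m,\qquad\|r\|<\varepsilon m,\qquad|W_t|<m\Big(|q|+\frac{|v|}\lambda+\frac m{2\lambda^2}\Big).$$

*Proof.* *Step 1: The separation is small.* By Lemma 1,
$$\varepsilon\|w\|<\|r\|\le\varepsilon(s/s_\varepsilon)|Gd| . \tag{13}$$
Since $|Gd|\le\|w\|+f$, this gives $(1-s/s_\varepsilon)|Gd|<f$. By (8) we have $|Gd|\ge fs/\eta$, so
$$s(1-s/s_\varepsilon)<\eta .$$
The left side is concave in $s$, and it is at least $\eta$ at both $s=2\eta$ and $s=s_\varepsilon-2\eta$. Therefore $s<2\eta\le s_\varepsilon/2$, and so $|Gd|<2f$. Substituting in (13) proves the first two claims.

*Step 2: Energy balance.* The realization conserves energy, so $E^\omega-E^\dagger=-\int_0^tv\cdot u\,d\tau$. On the other hand,
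$$E^\omega-E^\dagger=v\cdot\tilde v+\tfrac12|\tilde v|^2-g\cdot d-U_2,\qquad |U_2|\le\frac{\mu}{|q|}\,\frac{s^2}{1-s},$$
where $U_2$ collects the Legendre terms of $\mu/|q+d|$ of degree at least two. By (8), $-g\cdot d=\frac12q\cdot Gd$. Hence
$$W_t=-v\cdot\tilde v-\tfrac12|\tilde v|^2-\tfrac12q\cdot(Gd-u)+U_2 .$$
Here $|\tilde v|<m/\lambda$ and $|Gd-u|<m$. Since $\mu s/|q|^2<2f$ and $s<2\eta<0.18$, we also have
$$|U_2|<\frac{|q|\,m\,s_\varepsilon}{1-s}<\tfrac12|q|m .$$
Adding the four bounds proves the last claim. ∎

#### 3. Weak-Thrust Asymptotics

Let $\Xi(\theta)=\Psi^{-1}(I_0,\theta)$ parametrize the initial orbit. Put $\vartheta=\theta^\omega-\theta^\dagger$.

**Lemma 4 (Phase Lag).** *Under (A5), define*
$$\Theta_t=3\int_0^t(t-\tau)\,v\cdot u\,d\tau .$$
*Uniformly for $t\le f^{-2/3}$, we have $\Theta_t\asymp ft^2$, $\dot\theta^\dagger=1+o(1)$, and*
$$I^\dagger=I_0+O(ft),\qquad\xi^\dagger=\Xi(\theta^\dagger)+O(ft),\qquad\xi^\omega=\Xi(\theta^\dagger+\vartheta),$$
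$$\vartheta_t=\Theta_t+O(ft+f^2t^3),\qquad\Lambda_t=\Omega_0\Theta_t+O(ft+f^2t^3).$$

*Proof.* By (6), $|\dot I^\dagger|\le Kf$, $\dot\theta^\dagger=I_1^\dagger+O(f)$, and $I^\omega=I_0$. Together with $\gamma f\le v\cdot u\le Cf$, this proves everything except the last line.

Also by (6),
$$\dot\vartheta=\int_0^t\frac{3\,v\cdot u}{\sqrt a}\,d\tau+O(f).$$
The quantities $a$ and $\Omega$ are Lipschitz functions of $I$, so $a=1+O(ft)$ and $\Omega=\Omega_0+O(ft)$. Substitute these in $\dot\vartheta$ and in $k_2$, use $k_1=O(f)$, and integrate. ∎

**Lemma 5 (Remainder Ratio For A Pure Phase Lag).** *Let $\mathcal Q(\theta,\vartheta)$ be the value of $\|r\|/\|w\|$ in inertial coordinates when $\xi^\dagger=\Xi(\theta)$, $\xi^\omega=\Xi(\theta+\vartheta)$ and $u=0$. As $\vartheta\downarrow0$, uniformly in $\theta$,*
$$\mathcal Q(\theta,\vartheta)\le\frac{3\Omega_0\vartheta}{2\Gamma}+O(\vartheta^2),$$
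*with equality up to $O(\vartheta^2)$ at periapsis. On a circle, every point counts as a periapsis.*

*Proof.* We have $d=\vartheta v+O(\vartheta^2)$ and $\tilde v=\vartheta g+O(\vartheta^2)$. Let $X$ and $Y$ be the squared radial and transverse components of $v/|q|$. By (8) and (12),
$$\mathcal Q=\frac32\,\vartheta\,\sqrt{\frac{4X^2+Y^2}{4X+Y+\lambda^2}}+O(\vartheta^2).$$

Let $\nu$ be the true anomaly and put $j=e\cos\nu$. Along the orbit, $2X+Y$ is a constant multiple of
$$(1+j)^2\big[2(e^2-j^2)+(1+j)^2\big].$$
Both factors increase on $[-e,e]$. Thus $2X+Y\le\Omega_0^2$, with $X=0$ and $Y=\Omega_0^2$ at periapsis.

It follows that $4X^2+Y^2\le\Omega_0^4$ and $4X^2+Y^2\le\Omega_0^2(4X+Y)$. Multiply the first inequality by $\lambda^2$ and the second by $\Omega_0^2$, and add. The fraction under the root is then at most
$$\frac{\Omega_0^4}{\Omega_0^2+\lambda^2}=\frac{\Omega_0^2}{\Gamma^2},$$
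with equality at periapsis. ∎

**Lemma 6 (A Sufficient Condition For (A6)).** *If (A5) holds and $q\cdot u\ge0$, then (A6) holds in inertial coordinates. For a circular initial orbit, it also holds in the Hill frame.*

*Proof.* On $[0,t_1]$ we have $z=O(ft)$, so $\|\dot z\|\ge|u|-Cft$. This is at least $cf$ for $t$ below a fixed small time. It remains to show that $\|\dot z\|\ge cft-O(f^2)$.

In inertial coordinates, write $z=(z_q,z_v)$. Differentiation gives
$$\frac d{dt}(v\cdot z_v-g\cdot z_q)=-v\cdot u+u\cdot z_v .$$
With (8), this integrates to $v\cdot\dot z_q+\frac12q\cdot\dot z_v=-W_t+O(f^2)$. Here $W_t\ge\gamma ft$.

In the Hill frame, let $z_1,z_2$ be the radial and along-track positions. Up to $O(f^2)$ they satisfy the Clohessy–Wiltshire equations
$$\ddot z_1=3z_1+2\dot z_2-q\cdot u,\qquad\ddot z_2=-2\dot z_1-v\cdot u .$$
Integrating the second equation and eliminating $z_1$ from the first gives
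$$\ddot z_1-\tfrac12\dot z_2=-\tfrac32\int_0^tv\cdot u\,d\tau-q\cdot u+O(f^2).$$
In both frames, a bounded linear functional of $\dot z$ has size at least $\gamma ft-O(f^2)$. ∎

#### 4. A System With The Same Linearization

**Lemma 7 (Early Failure Under The Same First-Order Data).** *Assume (A5). Write $x=\xi-\xi^\dagger_t$, with position block $x_q$, and define*
$$\hat F(t,\xi)=F(\xi^\dagger_t)+A_tx-h|x_q|^2Bu_t/f .$$
*If $h>0$ is small enough in terms of $H$ and $\lambda$, this field has the properties stated in Theorem 3(iii).*

*Proof.* The reference and the Jacobian are unchanged, and the Hessian norm is at most $Ch$ in either frame. During the outage,
$$\dot x=A_tx-pBu/f,\qquad p\equiv f+h|x_q|^2 .$$

*Step 1: Reduction to a scalar.* The vector $\zeta=D\Psi(\xi^\dagger)x$ solves (7) with $\tilde u=-pu/f$. While $|\zeta|\le\gamma/K$, the middle term of (7) has size at most $\gamma f\le\gamma p$. By (6) and (A5), for small $f$,
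$$\dot\zeta_1\ge\gamma p,\qquad|\dot\zeta-N\zeta|\le Cp .$$

Let $\ddot J=p$ with $J_0=\dot J_0=0$. The $I$-components of $\zeta$ then have size at most $C\dot J$. Its phase component lies between $\gamma J-C\dot J$ and $C(J+\dot J)$. Since $|\partial q/\partial\theta|$ is bounded below, there are constants $c_1\le C_1$ such that
$$|x_q|\ge c_1J-C_1\dot J,\qquad \max\{|x_q|,\|x\|,|\zeta|\}\le C_1(J+\dot J). \tag{14}$$

*Step 2: An invariant region.* Put $\varkappa=c_1/(2C_1)$. Fix $J_*>0$ with
$$2C_1J_*<\gamma/K,\qquad 8hC_1^2J_*\le\varkappa^2 .$$
Up to the fixed time $t_1=4/\varkappa$ we have $p=f+O(f^2)$. At $t_1$ this gives $\dot J<\varkappa J$ and $J>2f/\varkappa^2$.

Afterwards, while $J\le J_*$, any time with $\dot J=\varkappa J$ satisfies
$$\frac d{dt}(\dot J-\varkappa J)\le f+4hC_1^2J^2-\varkappa^2J<0 .$$
So $\dot J\le\varkappa J$ persists until $J=J_*$. Throughout this period, (14) gives $|\zeta|<\gamma/K$, so Step 1 remains valid. It also gives $|x_q|\ge c_1J/2$.

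*Step 3: Time to failure.* At $t_2=\sqrt2f^{-1/4}$ we have $J\ge ft_2^2/2=\sqrt f$. If $J_*$ has not yet been reached, multiply $\ddot J\ge hc_1^2J^2/4$ by $\dot J$ and integrate from $t_2$:
$$\dot J^2\ge\tfrac16hc_1^2\big(J^3-J_{t_2}^3\big).$$
The remaining time to reach $J_*$ is therefore at most $CJ_{t_2}^{-1/2}\le Cf^{-1/4}$.

When $J=J_*$, the remainder has size $h|x_q|^2|u|/f\ge chJ_*^2$. In either frame, $\|w\|\le CJ_*+f$. Both the remainder and the ratio are bounded below independently of $f$. ∎

## V. Numerical Illustration: Low Earth Orbit

We evaluate (11) at the orbit radius $R=6871$ km and the tolerance $\varepsilon=0.05$ used in [5]. The values below come from the formulas; no simulation is involved. They refer to inertial coordinates, whereas the experiments of [5] use the Hill frame.

Here $s_\varepsilon\approx0.03192$, which corresponds to a separation of about 219 km. Suppose that the reference keeps $a$ within 1% of $R$ and $e\le0.01$. In kilometers and seconds we may then take
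$$K_1=1.66f,\qquad K_2=4.55\times10^{-4}f,\qquad\eta\le123.3f .$$

For comparison, $\alpha\ge\max\{\lambda,\sqrt{2\mu/|q|^3}\}$, which bounds $T_0$ from above. For full circumferential thrust on a circular orbit, Theorem 3(i) gives the leading-order value $T_*\approx\frac23\sqrt{\Gamma\varepsilon R/f}$.

| $f$ [m/s²] | $T_0$, $\lambda=1\,\mathrm s^{-1}$ | $T_0$, any $\lambda$ | $\delta\tau$, any $\lambda$ | Leading-order $T_*$ as $\Gamma\to1$ |
|---|---|---|---|---|
| $10^{-3}$ | < 0.7 s | < 460 s | ≥ 8,600 s | 12,400 s |
| $10^{-4}$ | < 0.7 s | < 460 s | ≥ 33,600 s | 39,100 s |
| $10^{-5}$ | < 0.7 s | < 460 s | ≥ 113,000 s | 124,000 s |

The first row has the thrust bound of [5]. There the floor $\varepsilon m$ is below $8\times10^{-4}f$ for arbitrary steering.

For full circumferential thrust and $\lambda\ge1.109\times10^{-3}\,\mathrm s^{-1}$, the first condition in (10) holds for $t\le30$ s, and the second holds for $t\ge30$ s. In every row, (2) then holds with no floor over the entire certified duration.

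The certificate remains conservative in two situations. When $\lambda\gg\Omega_0$, the factor $\Gamma$ is large, and (2) persists well beyond $\delta\tau$ for orbit raising. At high eccentricity, $k_1$ dominates unless the thrust is very weak. For example, with $a$ within 2% of 22,903 km, $e\le0.71$ and $f=10^{-3}$ m/s², Eq. (11) gives only about 400 s.

## VI. Conclusion

The certificate of Sinha and Beeson was strengthened for general dynamics. For weak thrust on elliptic two-body orbits in inertial coordinates, it was replaced by a closed-form duration of order at least $\sqrt{\varepsilon/f}$. Arbitrary steering requires a floor of order $f^2$, which the conditions (10) remove.

For orbit raising under (A5) and (A6), this order is exact, and the leading constant is the best possible for a certificate that is independent of the units. For the same steering, the order in the Hill frame of a circular orbit is $f^{-1/3}$. Certificates based only on the linearization and a Hessian norm bound cannot exceed order $f^{-1/4}$.

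These results concern the accuracy of the LL model. They do not establish that recovery is feasible under a thrust limit. The power laws are proved only for unperturbed two-body motion. For oblate or multibody gravity, only Theorem 1 applies, and the sharp duration is not determined here.

## Appendix: Sensitivity Of A Kepler Arc To Its Initial Velocity

Closed forms of the Kepler transition matrix are classical [14]. We derive one that separates the secular term and is easy to bound.

Take $\mu=1$. Consider an elliptic coast arc from $(q_0,v_0)$ to $(q,v)$, with duration $t$ and eccentric anomaly change $\psi$. Put $r_0=|q_0|$, $\sigma_0=q_0\cdot v_0$ and $c_\psi=1-\cos\psi$. The Lagrange representation [14] is $q=\mathsf Fq_0+\mathsf Gv_0$, where
$$\mathsf F=1-\frac{a\,c_\psi}{r_0},\qquad \mathsf G=a\sigma_0c_\psi+r_0\sqrt a\,\sin\psi,\qquad t=a^{3/2}(\psi-\sin\psi)+\mathsf G .$$

Vary $v_0$ in a unit direction $\delta v$, and scale so that the unperturbed arc has $a=1$. Put $P=v_0\cdot\delta v$ and $Q=q_0\cdot\delta v$. Then $\delta a=2P$ and $\delta\sigma_0=Q$. At fixed $\psi$,
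$$\delta\mathsf F=-2Pc_\psi/r_0,\qquad\delta\mathsf G=P\mathsf G+c_\psi(P\sigma_0+Q),\qquad\delta t=3P(t-\mathsf G)+\delta\mathsf G .$$
Subtracting $v\,\delta t$ gives the variation at fixed time:
$$\delta q=-3Ptv+P\mathsf G(2v+v_0)+c_\psi(P\sigma_0+Q)(v_0-v)+\mathsf G\,\delta v-2Pc_\psi\frac{q_0}{r_0}. \tag{15}$$

Let $V=\sqrt{(1+e)/(1-e)}$. All speeds on the orbit lie in $[1/V,V]$, all radii lie in $[1-e,1+e]$, and $\Omega=V/(1-e)$. With $j=1-r_0$,
$$|v_0|^2=\frac{1+j}{1-j},\qquad\sigma_0^2=e^2-j^2\le e^2(1-j^2).$$
Hence $r_0|v_0|\le1$ and $|\sigma_0||v_0|\le2e$. Consequently
$$|v_0||\mathsf G|\le1+4e,\qquad|P\sigma_0+Q|\le1+3e .$$

The last four terms of (15) are therefore bounded by
$$3(1+4e)V,\qquad4(1+3e)V,\qquad(1+4e)V,\qquad4V,$$
whose sum is $(12+28e)V$. Divide by $|q|\ge1-e$ and restore the units. For any $\delta v$,
$$\frac{|\delta q|}{|q|}\le\frac{3a\Omega}{\mu}\,|v_0\cdot\delta v|\,t+\frac{(12+28e)\,a^2\Omega}{\mu}\,|\delta v| . \tag{16}$$
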